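# Orders of normality for the maximum likelihood estimator of location

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the distribution of the maximum likelihood estimator of location can approach the family of normal distributions when the population is not normal. The density is assumed to be positive and infinitely differentiable and to satisfy moment conditions, and the moment generating function of its score is assumed to have an open domain. For every non-normal density of this kind, the Kolmogorov distance to the nearest normal distribution is asymptotic to $cn^{-j/2}$, with $c>0$ and $j$ a positive integer. Every positive integer $j$ occurs. Within this class, the vanishing of all expansion coefficients of the third and higher cumulants therefore characterizes the normal population, while the vanishing of finitely many does not. In fact, any finite number of these coefficients can be given arbitrary sufficiently small values.

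## 1. Normality

Let $\hat\theta_n$ be the maximum likelihood estimator of location for a density $f=e^{-\rho}$ with Fisher information 1, and let the true location be 0. Venetiaan (2007) computes the expansions of the cumulants of $\sqrt n\,\hat\theta_n$ up to order $n^{-3/2}$; see Venetiaan (2010) for proofs and Venetiaan (2009) for the next order. They have the form
$$\kappa_r=n^{-(r-2)/2}\,(k_{r1}+k_{r2}/n+\cdots). \tag{1.1}$$
With $\psi_j=f^{(j)}/f$, $\eta_2=E\psi_2^2$, $\eta_3=E\psi_1^3$ and $\eta_4=E\psi_1^4$, the first coefficients are
$$k_{31}=\tfrac12\eta_3,\qquad k_{22}=\operatorname{Var}\rho''(X)-\tfrac18\eta_3^2,\qquad k_{41}=4\eta_2-\tfrac53\eta_4-3. \tag{1.2}$$
By the first two formulas, $\sqrt n\,\hat\theta_n$ is standard normal up to $o(1/n)$ only if $f$ is normal. This uses the variance, however, and leaves room for an estimator that is normal with a slightly larger variance. We therefore call the $k_{rl}$ with $r\ge3$ the *shape coefficients* and ask whether they can vanish. Equivalently, we ask how small
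$$d_n=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_x\Bigl|P(\hat\theta_n\le x)-\Phi\Bigl(\frac{x-\mu}{\sigma}\Bigr)\Bigr|$$
can be.

The answer is given under conditions (A) and (B) of Section 2. Condition (A) concerns smoothness and moments, and (B) says that the moment generating function of the score has an open domain.

* If all shape coefficients vanish, then $f$ is normal (Theorem 3.1).
* Any finite number of shape coefficients can be made zero, or given any sufficiently small values, by a non-normal log-concave density (Theorem 4.2).
* For non-normal $f$, the possible rates of $d_n$ are exactly $n^{-1/2},n^{-1},n^{-3/2},\dots$ (Corollary 4.3).

For the sample mean the analogous facts are elementary, because each of its cumulants is a multiple of one cumulant of the population. For $\hat\theta_n$ there are $\lceil j/2\rceil$ shape coefficients of order $n^{-j/2}$, and they are nonlinear in $f$. A first order perturbation of the normal density moves them in only one direction for each $j$, so matching moments is not enough.

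The known maximum likelihood characterizations of the normal distribution, which go back to Gauss, assume that $\hat\theta_n$ is a given function of the sample (cf. Teicher (1961), Duerinckx, Ley and Swan (2014)). Here only its distribution is used. The closest earlier work is Venetiaan (2013), where a relation between $\eta_2,\eta_3,\eta_4$ is recognized as a case of equality in the Cauchy–Schwarz inequality and solved for $f$. The same inequality, applied to exponentially tilted densities, enters Section 3.3. The material of Section 2 is classical (cf. Chibisov (1973), Bhattacharya and Ghosh (1978), Daniels (1983)). We include it because we need a formula that is valid to all orders.

## 2. An expansion of arbitrary order for the distribution function

Let $X,X_1,X_2,\dots$ be independent with density $f=e^{-\rho}$. Let $\hat\theta_n$ be a measurable minimizer of $L_n(\theta)=n^{-1}\sum_{i\le n}\rho(X_i-\theta)$. We write $u=\rho'$ and $v=\rho''$. The conditions are as follows.

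**(A)** The density $f$ is positive and infinitely differentiable, and $E|X|^\beta<\infty$ for some $\beta>0$. For some $\delta>0$ and every $j\ge1$, the variable $\sup_{|t|\le\delta}|\rho^{(j)}(X-t)|$ has finite moments of all orders.

**(B)** The set $\{\lambda\in\mathbb R: Ee^{\lambda u(X)}<\infty\}$ is open.

Both hold for the logistic, Cauchy, Student and Gumbel densities, for finite normal mixtures, and whenever $\rho$ is a polynomial. In this section only (A) is assumed.

Integration by parts gives
$$Eh'(X)=E\,u(X)h(X) \tag{2.1}$$
for smooth $h$ such that $h$, $h'$ and $uh$ are integrable with respect to $f$. In particular $Eu=0$ and $Ev=Eu^2=I$, the Fisher information. We rescale $X$ so that $I=1$; this does not change $d_n$. Since $f'$ is integrable, $f$ vanishes at infinity and $\hat\theta_n$ exists. We put
$$G_n(x)=P(\sqrt n\,\hat\theta_n\le x),\qquad \varepsilon=n^{-1/2}.$$
Throughout, $Z$ and $Z'$ are independent standard normal variables.

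Consider the formal power series in $(t,\lambda)$
$$M(t,\lambda)=Ee^{\lambda u(X-t)},\qquad N=-\lambda^{-1}M_t=E\,v(X-t)e^{\lambda u(X-t)},$$
$$K=\log M=\tfrac12\lambda^2-\lambda t+K_3+K_4+\cdots .$$
Here $K_j$ is a homogeneous polynomial of degree $j$. It is divisible by $\lambda$, because $M(t,0)=1$.

### 2.1. Reduction to a sum

For $|\theta|\le\delta$ we have
$$L_n''(\theta)\ge\frac1n\sum v(X_i)-\frac{|\theta|}{n}\sum\sup_{|t|\le\delta}|\rho'''(X_i-t)|.$$
By the moment inequalities for sums, for small $\delta_1>0$ the function $L_n$ is strictly convex on $[-\delta_1,\delta_1]$, except with probability $O(n^{-p})$ for every $p$.

To exclude distant minimizers we argue as in Ibragimov and Has'minskii (1981). Put
$$\Pi_n(\theta)=\prod_{i\le n}\{f(X_i-\theta)/f(X_i)\}^{1/2},\qquad A(\theta)=\int\{f(y)f(y-\theta)\}^{1/2}dy.$$
We have $\Pi_n(\hat\theta_n)\ge1$, and $\Pi_n$ vanishes at infinity. The inequalities of Markov and Cauchy–Schwarz therefore give
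$$P(|\hat\theta_n|\ge\delta_1)\le\int_{|\theta|\ge\delta_1}E|\Pi_n'(\theta)|\,d\theta\le\frac n2\int_{|\theta|\ge\delta_1}A(\theta)^{n-1}d\theta .$$
This is exponentially small. Indeed, $A$ is continuous, $A(\theta)<1$ for $\theta\neq0$, and $A(\theta)\le2P(|X|\ge|\theta|/2)^{1/2}=O(|\theta|^{-\beta/2})$. Consequently, for every $p$ and uniformly in $|t|\le\delta_1$,
$$P(\hat\theta_n\le t)=P\Bigl(\varepsilon\sum u(X_i-t)\le0\Bigr)+O(n^{-p}). \tag{2.2}$$

We use the following fact (cf. Petrov (1975), Chapter VI, Theorem 1). The Edgeworth expansion with $J$ correction terms for the distribution function of a standardized i.i.d. sum has error $O(n^{-(J+1)/2})$. This holds uniformly over any family of distributions for which the variances are bounded away from 0, the absolute moments of order $J+3$ are bounded, and the moduli of the characteristic functions are bounded away from 1 outside each neighbourhood of 0.

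The variables $u(X-t)$ with $t$ small form such a family. Only the last condition needs an argument. Since $Ev=1$, there is a compact interval on which $v>0$. By partial integration, its contribution to $\int f(y+t)e^{isu(y)}dy$ is $O(1/|s|)$, uniformly in $t$. The rest of the integral has modulus bounded away from 1. On compact sets of $s\ne0$, the modulus of the characteristic function is continuous in $(s,t)$ and less than 1.

Take $t=\varepsilon x$ with $|x|\le\log n$, and let $\chi_k$ be the cumulants of the sum in (2.2). Its Edgeworth series is
$$\exp\Bigl\{\sum_{k\ge3}\frac{\chi_k}{k!}(-\partial_y)^k\Bigr\}\,\Phi\Bigl(\frac{y-\chi_1}{\sqrt{\chi_2}}\Bigr)\Big|_{y=0}.$$
The Taylor series of the last factor about $(\chi_1,\chi_2)=(-x,1)$ is
$$\exp\{-(\chi_1+x)\partial_y+\tfrac12(\chi_2-1)\partial_y^2\}\,\Phi(y+x).$$
Moreover, $\sum\chi_k\lambda^k/k!$ has the expansion $\varepsilon^{-2}K(\varepsilon x,\varepsilon\lambda)$. Collecting powers of $\varepsilon$, we arrive at the series
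$$G(x)=B(x,-\partial_y)\Phi(y)\big|_{y=x}=\Phi(x)+\phi(x)\sum_{j\ge1}\varepsilon^jp_j(x),\qquad B=\exp\sum_{j\ge1}\varepsilon^jK_{j+2},$$
where the $p_j$ are polynomials. Truncation after $\varepsilon^J$ leaves an error of order $\varepsilon^{J+1}$ times a power of $\log n$. The range $|x|>\log n$ is covered by the monotonicity of $G_n$. Hence for every $J$, uniformly in $x$,
$$G_n(x)=\Phi(x)+\phi(x)\sum_{j=1}^J\varepsilon^jp_j(x)+o(\varepsilon^J). \tag{2.3}$$

### 2.2. Computation of the cumulants

Operations on series in $\varepsilon$ are always carried out term by term. Let $g=G'$ and $C=B-\lambda^{-1}B_x$, where $B=B(x,\lambda)$. Then $g(x)=C(x,-\partial_y)\phi(y)|_{y=x}$. We also have
$$C(x,\lambda)\,e^{\lambda^2/2-x\lambda}=(NM^{n-1})(\varepsilon x,\varepsilon\lambda)$$
and
$$\Bigl(-\frac d{dx}\Bigr)^k\phi(x)=\phi(x)E(x+iZ)^k=\frac1{2\pi i}\int_{i\mathbb R}\lambda^ke^{\lambda^2/2-x\lambda}d\lambda .$$
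It follows that
$$g(x)=\phi(x)\,EC(x,x+iZ)=\frac1{2\pi i}\int_{i\mathbb R}(NM^{n-1})(\varepsilon x,\varepsilon\lambda)\,d\lambda. \tag{2.4}$$

Define polynomials $c_j$ by
$$\int e^{sx}g(x)\,dx=e^{s^2/2}\,EC(s+Z',s+Z'+iZ)=\exp\Bigl\{\frac{s^2}2+\sum_{j\ge1}\varepsilon^jc_j(s)\Bigr\}. \tag{2.5}$$
Since $\int g=1$, we have $c_j(0)=0$.

The polynomial $c_j$ has degree at most $j+2$ and the parity of $j$. To see this, write $\log C=\sum\varepsilon^jU_j$, where $U_j$ is $K_{j+2}$ plus a homogeneous polynomial of degree $j$. Then $c_j$ is a linear combination of joint cumulants of $U_{j_1},\dots,U_{j_k}$, evaluated at $(s+Z',s+Z'+iZ)$, with $j_1+\dots+j_k=j$. Such a cumulant is a sum over those pairings of the normal factors that connect all $k$ polynomials (cf. Leonov and Shiryaev (1959)). There are at least $k-1$ pairs, and each lowers the degree in $s$ by two. This gives both assertions.

Thus the cumulants of $g$ have the form (1.1), and the shape coefficients are
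$$k_{rl}=c_j^{(r)}(0),\qquad r\ge3,\quad j=r+2l-4 .$$
We call $j$ the *order* of $k_{rl}$.

For polynomials $F(t,\lambda)$ and $q(x)$, put
$$TF(x)=E\,(F-\lambda^{-1}F_t)(x,x+iZ),\qquad \mathcal Hq(s)=Eq(s+Z').$$
By (2.5), $c_j$ is a polynomial in the coefficients of $K_3,\dots,K_{j+2}$, and
$$c_j=\mathcal HTK_{j+2}+\text{terms of degree at least two in these coefficients}. \tag{2.6}$$

### 2.3. Finding the nearest normal distribution

Suppose that the shape coefficients of order less than $j$ vanish. Let $c$ be the sum of the terms of $c_j$ of degree at least 3, and define $\mu_n,\sigma_n$ by
$$\frac{s^2}2+\sum_{l\le j}\varepsilon^lc_l(s)=\mu_ns+\frac{\sigma_n^2s^2}2+\varepsilon^jc(s).$$
A polynomial times $\phi$ is determined by its transform in (2.5). So (2.3) becomes
$$G_n(x)=\Phi\Bigl(\frac{x-\mu_n}{\sigma_n}\Bigr)+\varepsilon^j\,c\Bigl(-\frac d{dx}\Bigr)\Phi(x)+o(\varepsilon^j),$$
uniformly in $x$. A normal distribution function within $O(\varepsilon^j)$ of $G_n$ must have parameters within $O(\varepsilon^j)$ of $(\mu_n,\sigma_n)$, as one sees by comparing two quantiles. Linearizing in the parameters, we get
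$$\varepsilon^{-j}d_n\longrightarrow\min_{a,b}\ \sup_x\Bigl|c\Bigl(-\frac d{dx}\Bigr)\Phi(x)-(a+bx)\phi(x)\Bigr|.$$
If $c=0$, the limit is zero. Otherwise $c(-d/dx)\Phi$ is $\phi$ times a polynomial of degree at least 2, and the limit is positive. This proves the following.

**Lemma 2.1.** *Assume (A). If $j$ is the lowest order of a nonzero shape coefficient, then $n^{j/2}d_n$ has a finite positive limit. If all shape coefficients vanish, then $d_n=O(n^{-p})$ for every $p$.*

## 3. Expansions in which all shape coefficients vanish

In this section we assume (A) and (B), and we suppose that all shape coefficients are zero. We will show that $f$ is normal. The hypothesis yields a relation between $g(0)$ and $g''(0)$. We read this formal relation at negative values of $n$, where it can be turned into an exact identity between real integrals.

Write $K(\lambda)=\log Ee^{\lambda u(X)}$ on the open interval in (B). This function is analytic and strictly convex, with $K(0)=K'(0)=0$ and $K''(0)=1$. It tends to infinity at both ends of the interval: at a finite end by (B) and Fatou's lemma, and at an infinite end by convexity.

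Let $E_\lambda$ refer to the density $e^{\lambda u-K(\lambda)}f$, and put
$$m(\lambda)=E_\lambda v,\qquad V(\lambda)=\operatorname{Var}_\lambda v .$$
By (A) and Hölder's inequality these functions are finite and analytic on the same interval. Taking $h=e^{\lambda u}$ in (2.1), we obtain
$$K'=\lambda m,\qquad K''=m+\lambda m',\qquad m>0. \tag{3.1}$$
Since $m'=\operatorname{Cov}_\lambda(u,v)$ and $K''=\operatorname{Var}_\lambda u$, the Cauchy–Schwarz inequality gives
$$V\ge m'^2/K''. \tag{3.2}$$

### 3.1. Computation at the origin

Let $h$ be a polynomial in $u$ and $v$. By (2.1), the first two derivatives of $Eh(X-t)$ at $t=0$ are $-Euh$ and $E(u^2-v)h$. So at $t=0$ we have $N=mM$ and
$$M_t=-M_\lambda,\quad N_t=-N_\lambda,\quad M_{tt}=M_{\lambda\lambda}-mM,\quad N_{tt}=N_{\lambda\lambda}-(V+m^2)M .$$
For $\Psi=NM^{n-1}$, the product rule then gives, again at $t=0$,
$$\Psi=me^{nK},\qquad \Psi_t=-\Psi_\lambda,\qquad \Psi_{tt}=\Psi_{\lambda\lambda}-(nm^2+V)e^{nK}.$$

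For a function $F$ that is smooth near 0, introduce the formal series
$$\begin{aligned}\langle F\rangle&=\frac1{i\sqrt{2\pi}}\int_{i\mathbb R}F(\varepsilon\lambda)e^{nK(\varepsilon\lambda)}d\lambda\\
&=E\Bigl[F(i\varepsilon Z)\exp\Bigl\{-\sum_{k\ge3}(i\varepsilon)^{k-2}\frac{K^{(k)}(0)}{k!}Z^k\Bigr\}\Bigr].\end{aligned} \tag{3.3}$$
Derivatives with respect to $\lambda$ integrate to zero in (2.4). Therefore
$$\sqrt{2\pi}\,g(0)=\langle m\rangle,\qquad g'(0)=0,\qquad \sqrt{2\pi}\,g''(0)=-\langle m^2\rangle-\varepsilon^2\langle V\rangle .$$
The middle identity can be checked against $p_1$ and $p_3$ in Venetiaan (2007): in both, the constant term is twice the coefficient of $x^2$.

Now we use the hypothesis. All $c_j$ have degree at most 2, so $g(x)=\sigma^{-1}\phi((x-\mu)/\sigma)$ for formal series $\mu=O(\varepsilon)$ and $\sigma=1+O(\varepsilon^2)$. From $g'(0)=0$ we get $\mu=0$, and hence $g''(0)=-2\pi g(0)^3$. This is the relation
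$$\langle m^2\rangle+\varepsilon^2\langle V\rangle=\langle m\rangle^3. \tag{3.4}$$

### 3.2. Passing to a negative sample size

Both sides of (3.4) are formal power series in $i\varepsilon$. We replace $i\varepsilon$ by $\nu^{-1/2}$, which amounts to putting $n=-\nu$. Then (3.3) becomes the expansion, by Laplace's method, of $\sqrt{\nu/2\pi}\,\mathcal L[F]$ as $\nu\to\infty$, where
$$\mathcal L[F]=\int_{\{K<1\}}F(\lambda)e^{-\nu K(\lambda)}d\lambda .$$
Thus (3.4) says that for every $p$
$$\nu^{-1}\mathcal L[m^2]-\nu^{-2}\mathcal L[V]=\frac1{2\pi}\mathcal L[m]^3+O(\nu^{-p}). \tag{3.5}$$

We invert these Laplace transforms, as in Borel summation. For $\tau>0$ let $\Lambda_-(\tau)<0<\Lambda_+(\tau)$ be the two solutions of $K(\lambda)=\tau$, and put
$$D(\tau)=\int_{\Lambda_-(\tau)}^{\Lambda_+(\tau)}\{m^2-(\tau-K)V\}\,d\lambda,\qquad \omega(\tau)=\frac1{\Lambda_+(\tau)}+\frac1{|\Lambda_-(\tau)|}.$$
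By Fubini's theorem, $\int_0^1e^{-\nu\tau}D(\tau)d\tau$ equals the left side of (3.5) up to $O(e^{-\nu})$. Since $m\,d\lambda=dK/\lambda$, we have $\int_0^1e^{-\nu\tau}\omega(\tau)d\tau=\mathcal L[m]$. Let $\omega^{*3}$ be the threefold convolution of $\omega$ on $(0,\infty)$. Then for every $p$
$$\int_0^1e^{-\nu\tau}\Bigl\{D(\tau)-\frac1{2\pi}\omega^{*3}(\tau)\Bigr\}d\tau=O(\nu^{-p}). \tag{3.6}$$

The map $\lambda\mapsto\operatorname{sgn}(\lambda)\sqrt{2K(\lambda)}$ is analytic, has a positive derivative, and maps onto $\mathbb R$. If $\Lambda$ is its inverse, then $\Lambda_\pm(\tau)=\Lambda(\pm\zeta)$ with $\zeta=\sqrt{2\tau}$. Hence $D$ is an odd and $\zeta\omega$ an even analytic function of $\zeta\in\mathbb R$. It follows that $\tau^{-1/2}D(\tau)$ and $\tilde\omega(\tau)=\tau^{1/2}\omega(\tau)$ are analytic on $[0,\infty)$, including the point 0.

The same is true of
$$\tau^{-1/2}\omega^{*3}(\tau)=\int_{s_1+s_2+s_3=1,\ s_k>0}\ \prod_{k=1}^3s_k^{-1/2}\,\tilde\omega(\tau s_k)\ ds_1ds_2,$$
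because $\tilde\omega$ extends holomorphically to a convex complex neighbourhood of each interval $[0,\tau_0]$.

The expression in braces in (3.6) is therefore $\tau^{1/2}$ times a function that is analytic on $[0,\infty)$. By Watson's lemma, a first nonzero Taylor coefficient of this function at 0 would contradict (3.6). So it vanishes identically:
$$D(\tau)=\frac1{2\pi}\,\omega^{*3}(\tau)>0\qquad\text{for all }\tau>0. \tag{3.7}$$

### 3.3. Finding the density

By (3.1), $\Lambda_\pm'=1/K'(\Lambda_\pm)=1/(\Lambda_\pm m(\Lambda_\pm))$. Hence
$$D'(\tau)=\Delta(\Lambda_+(\tau))-\Delta(\Lambda_-(\tau)),\qquad \Delta(\lambda)=\frac{m(\lambda)}\lambda-\int_0^\lambda V. \tag{3.8}$$
For $\lambda\ne0$, (3.1) and (3.2) give
$$\Delta'(\lambda)\le\frac{\lambda m'-m}{\lambda^2}-\frac{m'^2}{\lambda m'+m}=-\frac{m^2}{\lambda^2K''}<0. \tag{3.9}$$
So both $\Delta(\Lambda_+(\tau))$ and $-\Delta(\Lambda_-(\tau))$ decrease in $\tau$, and $D$ is concave.

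Suppose the interval in (B) had a finite end. Then $\omega$ would be bounded below by a positive constant, and by (3.7) $D(\tau)$ would be at least a positive multiple of $\tau^2$. This contradicts concavity. Hence $K$ is finite on all of $\mathbb R$, and $\Lambda_\pm(\tau)\to\pm\infty$.

A positive concave function on $(0,\infty)$ is nondecreasing, so $D'\ge0$. The two decreasing terms in (3.8) are therefore both bounded below for $\tau\ge1$. By (3.9),
$$\int_{|\lambda|\ge1}\frac{m^2}{\lambda^2K''}\,d\lambda<\infty .$$
For $L\ge1$ the Cauchy–Schwarz inequality gives
$$\frac1{L^2}=\Bigl(\int_L^\infty\frac{d\lambda}{\lambda^2}\Bigr)^2\le\int_L^\infty\frac{K''}{K'^2}\,d\lambda\int_L^\infty\frac{K'^2}{\lambda^4K''}\,d\lambda\le\frac1{L\,m(L)}\int_L^\infty\frac{m^2}{\lambda^2K''}\,d\lambda .$$
Thus $m(L)/L\to0$ as $L\to\infty$, and in the same way $m(-L)/L\to0$. Letting $\tau\to\infty$ in (3.8), we obtain
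$$0\le\lim_{\tau\to\infty}D'(\tau)=-\int_{-\infty}^\infty V(\lambda)\,d\lambda .$$
So $V\equiv0$. Since $f$ is positive and $v$ is continuous, $v=\rho''$ is constant, and $f$ is normal. Conversely, for normal $f$ the estimator is exactly normal. We have proved:

**Theorem 3.1.** *Let $f$ satisfy (A) and (B). Then $k_{rl}=0$ for all $r\ge3$ and $l\ge1$ if and only if $f$ is a normal density.*

## 4. Expansions with prescribed shape coefficients

We now show that no finite part of the hypothesis of Theorem 3.1 suffices. Fix $J\ge1$.

Let $\mathcal P_j$ be the space of real polynomials of degree at most $j+2$ with the parity of $j$, taken modulo those of degree at most 2. Put $\mathcal P=\mathcal P_1\oplus\dots\oplus\mathcal P_J$. The shape coefficients of order at most $J$ are coordinates for the class $\mathbf k(f)$ of $(c_1,\dots,c_J)$ in $\mathcal P$. The operator $\mathcal H$ preserves parity and leading terms, so it acts invertibly on $\mathcal P$.

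We use perturbations of $\phi$ that have no first order effect on $\mathbf k$, and show that their second order effects reach every direction. Second order open mapping arguments of this type are familiar in control theory (cf. Agrachev and Sachkov (2004), Chapter 20).

### 4.1. Computation of the second order effect

Call a smooth, compactly supported, real function $h$ *admissible* if $E\,Z^kh(Z)=0$ for $0\le k\le J+2$. For such $h$ and small $\gamma$,
$$f=\phi\,(1+\gamma h)$$
is a density satisfying (A) and (B), with $u(y)=y-\gamma h'(y)/(1+\gamma h(y))$. Completing the square in $M=\int f(y+t)e^{\lambda u(y)}dy$ gives
$$M=e^{\lambda^2/2-\lambda t}\,E\Bigl[\{1+\gamma h(Z+\lambda)\}\exp\Bigl\{-\frac{\gamma\lambda\, h'(Z+\lambda-t)}{1+\gamma h(Z+\lambda-t)}\Bigr\}\Bigr].$$

The coefficient of $\gamma$ in the expectation is $Eh(Z+\lambda)-\lambda Eh'(Z+\lambda-t)$. Its part of degree $k$ is a multiple of $Eh^{(k)}(Z)=E\,H_k(Z)h(Z)$, where $H_k$ is the Hermite polynomial. This is zero for $k\le J+2$. Hence, for the terms of degree at most $J+2$,
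$$K=\frac{\lambda^2}2-\lambda t+\gamma^2\Bigl\{Q[h]+\lambda E(hh')(Z+\lambda-t)+\frac{\lambda^2}2Eh'(Z+\lambda-t)^2\Bigr\}+O(\gamma^3),$$
where
$$\begin{aligned}Q[h]&=-\lambda\,E\,h(Z+\lambda)h'(Z+\lambda-t)\\
&=-\sum_{k,l\ge0}\frac{(-t)^k\lambda^{l+1}}{k!\,l!}\int H_l\,h\,h^{(k+1)}\phi .\end{aligned} \tag{4.1}$$

In particular $I=1+O(\gamma^2)$. Rescaling to information 1 multiplies $K_{j+2}$ by $I^{-(j+2)/2}$, which for $1\le j\le J$ does not affect the term in $\gamma^2$.

The operator $T$ maps $\lambda(\lambda-t)^k$ and $\lambda^2(\lambda-t)^k$ to polynomials of degree at most 2, because $\lambda-t$ becomes $iZ$. So only $Q[h]$ affects the shape coefficients at order $\gamma^2$. Let $Q_j[h]$ be its part of degree $j$. By (2.6),
$$\mathbf k(\phi(1+\gamma h))=\gamma^2\,\mathcal H\,\mathbf e(h)+O(\gamma^3),\qquad \mathbf e(h)=(TQ_{j+2}[h])_{j\le J}\in\mathcal P. \tag{4.2}$$
Formula (4.1) defines $\mathbf e(h)$ for every smooth $h$ with compact support. It shows that $\mathbf e$ is quadratic, and additive over functions with disjoint supports.

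### 4.2. Computation for oscillating perturbations

Fix a smooth real $\chi$ with support in $(-1,1)$ and $\int\chi^2=2$. For real $a,b\ne0$ and large $R$, put $\alpha=a+ib$ and
$$h_R(y)=\phi(y)^{-1/2}\,\chi(y-2aR)\cos(bRy). \tag{4.3}$$
On the support of $h_R$ we have $y=2aR+O(1)$. Since $(\phi^{-1/2})'=\frac y2\phi^{-1/2}$, on this support
$$h_R^{(k)}(y)=\phi(y)^{-1/2}R^k\bigl\{\chi(y-2aR)\operatorname{Re}(\alpha^ke^{ibRy})+O(1/R)\bigr\},$$
and $H_l(y)=R^l\{(2a)^l+O(1/R)\}$. By the Riemann–Lebesgue lemma,
$$R^{-(k+l+1)}\int H_l\,h_R\,h_R^{(k+1)}\phi\longrightarrow(2a)^l\operatorname{Re}\alpha^{k+1}.$$
Therefore $R^{-j}Q_j[h_R]$ tends to the part $\Sigma_j$ of degree $j$ in $(t,\lambda)$ of
$$\Sigma=-\lambda e^{2a\lambda}\operatorname{Re}(\alpha e^{-\alpha t}).$$
Note that $\Sigma_j$ is also homogeneous of degree $j$ in $(a,b)$.

We have
$$\Sigma-\lambda^{-1}\Sigma_t=-e^{2a\lambda}\operatorname{Re}\{\alpha(\lambda+\alpha)e^{-\alpha t}\}.$$
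For $\lambda=x+iZ$ we have $Ee^{2a\lambda}=e^{2ax-2a^2}$ and $E\lambda e^{2a\lambda}=(x-2a)e^{2ax-2a^2}$. Using $2a-\alpha=\bar\alpha$, we find
$$\sum_jT\Sigma_j(x)=e^{-2a^2}\operatorname{Re}\{(|\alpha|^2-\bar\alpha x)e^{\alpha x}\}.$$

Put $\mathbf w(a,b)=(T\Sigma_{j+2})_{j\le J}\in\mathcal P$. This is a polynomial function of $(a,b)\in\mathbb R^2$. For $r\ge3$, the coefficient of $x^r$ in its $j$-th component is $|\alpha|^2$ times the part of degree $j$ in $(a,b)$ of
$$e^{-2a^2}\operatorname{Re}\Bigl\{\frac{\alpha^r}{r!}-\frac{\alpha^{r-2}}{(r-1)!}\Bigr\}. \tag{4.4}$$

**Lemma 4.1.** *For every nonzero linear form $\ell$ on $\mathcal P$ there is a point $(a,b)$ with $\ell(\mathbf w(a,b))<0$.*

*Proof.* By (4.4), $\ell(\mathbf w(a,b))=|\alpha|^2W(a,b)$, where $W$ is a linear combination of the polynomials $a^{2k}\operatorname{Re}\alpha^s$ with $k\ge0$ and $s\ge1$.

First we show that $W\ne0$. Choose $j$ such that $\ell$ is nonzero on $\mathcal P_j$, and let $r\ge3$ be the smallest exponent with $\ell(x^r)\ne0$ in that component. The part of $W$ of degree $j$ is a combination of the polynomials $a^{j-s}\operatorname{Re}\alpha^s$ with $s=r-2,r,\dots,j$. Only $x^r$ contributes to $s=r-2$, so that coefficient is nonzero. These polynomials have distinct degrees $2\lfloor s/2\rfloor$ in $b$, and hence $W\ne0$.

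Next let $Y$ be independent of $Z$, with the hyperbolic secant density $1/(2\cosh(\pi y/2))$. Then $Ee^{ixY}=1/\cosh x$, so
$$Ee^{x(1+iY)}=1+\tanh x .$$
It follows that $E(1+iY)^s=0$ for even $s\ge2$. Take $(a,b)=(Z,ZY)$. For all $k\ge0$ and $s\ge1$,
$$E\,a^{2k}\operatorname{Re}\alpha^s=EZ^{2k+s}\cdot\operatorname{Re}E(1+iY)^s=0,$$
since the first factor vanishes for odd $s$ and the second for even $s$. Thus $EW(Z,ZY)=0$. The support of $(Z,ZY)$ is the whole plane and $W$ is a nonzero polynomial, so $W$ takes a negative value. ∎

### 4.3. Finding the densities

Say that finitely many vectors *span $\mathcal P$ positively* if every nonzero linear form is negative on one of them. By the separation theorem, every element of $\mathcal P$ is then a nonnegative combination of them. The property is preserved by invertible linear maps. By compactness of the unit sphere of linear forms, it is also preserved by small changes of the vectors.

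Lemma 4.1 and the same compactness give points $(a_p,b_p)$, $p=1,\dots,q$, such that the vectors $\mathbf w(a_p,b_p)$ span $\mathcal P$ positively. After a small change, all $a_p$ and $b_p$ are nonzero and the $a_p$ are distinct. Let $h_{p,R}$ be the corresponding functions (4.3).

These functions still have to be made admissible. Their moments $E\,Z^kh_{p,R}(Z)$ tend to 0 as $R\to\infty$, because the integrand contains the factor $\phi^{1/2}$. Choose $q$ disjoint open intervals in $(0,1)$. On each interval the $J+3$ moment functionals are linearly independent, so they have a dual system of smooth functions with compact support in that interval. Subtract from $h_{p,R}$ the combination of the functions on the $p$-th interval that makes it admissible, and call the result $h_p$. The coefficients of this combination tend to 0.

For large $R$ the functions $h_1,\dots,h_q$ have disjoint supports, and $\mathbf e(h_p)=\mathbf e(h_{p,R})+o(1)$. If we divide the $j$-th component of $\mathbf e(h_p)$ by $R^{j+2}$ for every $j$, the resulting vector tends to $\mathbf w(a_p,b_p)$. So we can fix $R$ such that $\mathbf e(h_1),\dots,\mathbf e(h_q)$ span $\mathcal P$ positively. Writing $-\sum_p\mathbf e(h_p)$ as a nonnegative combination of them, we obtain numbers $z_p^0>0$ with
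$$\sum_p(z_p^0)^2\,\mathbf e(h_p)=0.$$

Consider
$$F(\gamma,z)=\gamma^{-2}\,\mathbf k\Bigl(\phi\cdot\Bigl(1+\gamma\sum_pz_ph_p\Bigr)\Bigr).$$
The coefficients of $M$ depend smoothly on $(\gamma,z)$. By (4.2), $F$ therefore extends smoothly to a neighbourhood of $(0,z^0)$, with
$$F(0,z)=\mathcal H\sum_pz_p^2\,\mathbf e(h_p).$$
We have $F(0,z^0)=0$. The derivative with respect to $z$ at this point is onto $\mathcal P$, since all $z_p^0$ are positive.

By the implicit function theorem, for each small $\gamma>0$ there is a point $z(\gamma)$ near $z^0$ at which $F(\gamma,\cdot)$ vanishes and has a surjective derivative. Fix such a $\gamma$. Then $F(\gamma,\cdot)$ maps every neighbourhood of $z(\gamma)$ onto a neighbourhood of 0.

The corresponding densities agree with $\phi$ outside a compact set but not everywhere, so they are not normal. If $\gamma$ is small enough, $\rho''$ is uniformly close to 1, also after rescaling to information 1. This proves:

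**Theorem 4.2.** *For every $J\ge1$ there is a $\delta_J>0$ with the following property. Let numbers $k^*_{rl}$ with $|k_{rl}^*|<\delta_J$ be given for $r\ge3$, $l\ge1$, $r+2l-4\le J$. Then there is a non-normal density satisfying (A) and (B), with Fisher information 1, such that $k_{rl}=k_{rl}^*$ for all these $r$ and $l$. It can be chosen with $\frac12\le\rho''\le2$ and equal to a normal density outside a compact set.*

Some restriction on the prescribed values is necessary. By (2.1), $E\psi_2=0$ and $E\psi_2\psi_1^2=\frac23\eta_4$. The Cauchy–Schwarz inequality for $\psi_2$ and $\psi_1^2-1$ gives $\eta_2\ge\frac49\eta_4^2/(\eta_4-1)$. With (1.2) this yields, under (A),
$$k_{41}\ge\frac19\Bigl(\eta_4-1+\frac{16}{\eta_4-1}-10\Bigr)\ge-\frac29 .$$

Finally we combine the results. By Theorem 3.1, a non-normal density satisfying (A) and (B) has a nonzero shape coefficient, so the first part of Lemma 2.1 applies. By Theorem 4.2, we can make all shape coefficients of order less than $j$ vanish while one of order $j$ does not.

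**Corollary 4.3.** *If $f$ satisfies (A) and (B) and is not normal, then there are a positive integer $j$ and a constant $0<c<\infty$ such that*
$$d_n\sim c\,n^{-j/2}.$$
*Every positive integer $j$ occurs for some log-concave $f$ satisfying (A) and (B). In particular, under (A) and (B), if $\hat\theta_n$ is exactly normally distributed for infinitely many $n$, then $f$ is normal.*

We do not know whether (B) can be dropped from Theorem 3.1, or whether exact normality of $\hat\theta_n$ for a single $n\ge3$ already forces $f$ to be normal.
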